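\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cH{\mathcal H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Null control of eigenfunctions]{A log log threshold for null control of eigenfunctions in planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
(a). Let $\sum a_n\zeta^n$ map the unit disc conformally onto a bounded domain $D$, whose area is then $\pi\sum n|a_n|^2$. If $\sum n|a_n|^2\log\log n<\infty$, then the heat equation drives every finite sum of Dirichlet eigenfunctions of $D$ to $0$, in any time, with a control in any nonempty open subset. Nothing else is assumed about the boundary.

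(b). The factor $\log\log n$ cannot be replaced by any sequence which is $o(\log\log n)$. For each such sequence, the weakened condition holds for a rectifiable Jordan domain in which no nonzero finite sum of eigenfunctions can be driven to $0$, in any time, by controls that stay away from one boundary point. Products give domains with no controllable eigenfunction in all higher dimensions.

(c). The condition in (a) does not imply the observability inequality.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the null control problem for the heat equation, in the case where the domain is rough and the initial value is as simple as possible. Let $D$ be a bounded Euclidean domain, $\omega\subset D$ a nonempty open set and $T>0$. We call $u_0\in L^2(D)$ \emph{null controllable} if there are $g\in L^2(\omega\times(0,T))$ and $u\in C([0,T],L^2(D))\cap L^2((0,T),H^1_0(D))$ such that
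\begin{equation}\label{cp}
\begin{cases}
\Delta u-\partial_t u=g\chi_\omega \quad\text{in } D\times(0,T),\\
u(\cdot,0)=u_0,\qquad u(\cdot,T)=0 .
\end{cases}
\end{equation}
The classical theorem of \cite{LR} and \cite{FI}, in the form reached in \cite{AEWZ}, reads as follows.

{\it If $D$ is Lipschitz and locally star-shaped, then every $u_0\in L^2(D)$ is null controllable, for all $\omega$ and $T$.}

Motivated by a problem in \cite{Zu}, Q.~S.~Zhang \cite{Z} proposed to drop all assumptions on $\partial D$ and to restrict the initial value instead. Let $0<\lambda_1<\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\eta_j$. Let $V_m$ be the span of $\eta_1,\dots,\eta_m$ and $V=\bigcup_m V_m$. By Duhamel's formula, \eqref{cp} is equivalent to
\begin{equation}\label{mom}
\langle g,e_j\rangle_{L^2(\omega\times(0,T))}=e^{-\lambda_jT}\langle u_0,\eta_j\rangle_{L^2(D)},\quad j\ge1,
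\qquad e_j=e^{-\lambda_j(T-t)}\eta_j(x).
\end{equation}
By inverting the Gram matrix of $e_1,\dots,e_m$, Zhang obtains the unique function $g_m$ in their span which satisfies the first $m$ equations. Theorem 3.1(c) of \cite{Z} asserts that $g_m$ solves \eqref{cp} when $u_0\in V_m$, in every bounded domain. However, multiplication by $\chi_\omega$ does not preserve $V_m$, and the equations with $j>m$ need not hold. For $m=1$ and $u_0=\eta_1$ they would make $\chi_\omega\eta_1$ a multiple of $\eta_1$. So two questions remain.

Question 1: In which domains is every $u_0\in V$ null controllable?

Question 2: When do the functions $g_m$ converge to a null control?

The second reduces to the first. Indeed, $g_m$ is the orthogonal projection onto the span of $e_1,\dots,e_m$ of each $g_{m'}$ with $m'>m$, and of each solution of \eqref{mom}. Hence either $u_0$ is null controllable and $g_m$ converges in $L^2$ to the control of least norm, or it is not and $\|g_m\|\to\infty$.

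The property in Question 1 is usually called spectral controllability; see \cite{AI}. For one space variable it follows from the moment method of \cite{FR}, which needs $\sum1/\lambda_j<\infty$. In higher dimensions that series diverges, and the property is normally deduced from null controllability of all of $L^2(D)$. We know of no earlier proof that goes beyond such domains, and of no earlier bounded domain where the property fails.

Our goal is to locate the threshold for simply connected planar domains. Let $\sum a_n\zeta^n$ be a conformal map of the unit disc onto $D$. Finite area means $\sum n|a_n|^2<\infty$. We prove that every $u_0\in V$ is null controllable as soon as
\begin{equation}\label{ll}
\sum_{n\ge3} n|a_n|^2\log\log n<\infty .
\end{equation}
The main tool is an explicit right inverse of the Laplacian with weighted singular value bounds that do not depend on the weight. See Section 2.

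With any $o(\log\log n)$ in place of $\log\log n$, the conclusion can fail for every nonzero $u_0\in V$. The domain that we construct has a boundary point near which no nonzero solution of the Dirichlet heat equation has compact support in time. Rigidity of this kind is known at the infinity of an unbounded domain \cite{MZ}, \cite{ESS}; see also \cite{Mi}. Here it occurs at a point of a rectifiable Jordan curve. See Section 3.

Finally, \eqref{ll} allows domains in which some $L^2$ initial values are not null controllable. So the positive result cannot come from an observability inequality. An example is in Section 4.

\section{A control function for each eigenfunction under a log log condition}

We begin with some notation. The letters $C,c$ denote positive constants which may change from line to line. Let $D\subset\mathbb C$ be bounded and simply connected, and let $\varphi=\sum a_n\zeta^n$ map the unit disc conformally onto $D$. The hyperbolic distance to $\varphi(0)$ is $k(\varphi(\zeta))=\log\frac{1+|\zeta|}{1-|\zeta|}$. For nondecreasing $\Phi\ge0$, Parseval's identity gives
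\[
\int_D\Phi(k)\,dx=\pi\sum_{n\ge1} n|a_n|^2\int_0^1\Phi\Big(\log\frac{1+s}{1-s}\Big)\,2ns^{2n-1}ds .
\]
For the probability measure $2ns^{2n-1}ds$, the function $\log\frac{1+s}{1-s}$ has mean at most $\log n+3$, and it exceeds $\log n$ with probability at least $1/2$. Therefore
\begin{equation}\label{coef}
\sum_{n\ge1} n|a_n|^2\Phi(\log n)\le\int_D\Phi(k)\,dx .
\end{equation}
Together with Jensen's inequality, this shows that \eqref{ll} is equivalent to
\begin{equation}\label{logk}
\int_D\log(2+k(x))\,dx<\infty .
\end{equation}
In particular, \eqref{ll} does not depend on the choice of $\varphi$.

\begin{theorem}\label{thpos}
Let $D$ be a bounded, simply connected planar domain satisfying \eqref{ll}. Then for every nonempty open $\omega\subset D$ and every $T>0$, each $u_0\in V$ is null controllable. The functions $g_m$ converge in $L^2(\omega\times(0,T))$ to its null control of least norm.
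\end{theorem}

\begin{remark}
In a simply connected Lipschitz domain, or in the von Koch snowflake, $k(x)\le C\log(C/d(x,\partial D))$, so \eqref{logk} holds with much to spare. It also holds for domains with very narrow passages, such as the one in Section 4. Theorem \ref{thneg} shows that the weight in \eqref{ll} is optimal. We do not claim that \eqref{ll} is necessary for each individual domain.
\end{remark}

\begin{remark}
The origin of \eqref{logk} can be seen in a part of $D$ of area $r^2$ at hyperbolic distance $k$. Our weights can reach it at eigenvalues above $r^{-2}k^8$. Its lower eigenvalues are treated as in the one dimensional moment method, and their reciprocals add up to about $r^2\log k$.
\end{remark}

We now move the problem to a cylinder. Choose $\varphi$ with $\varphi(0)\in\omega$, and a positive multiple $H$ of $2\pi$ such that $\varphi(\{|\zeta|\le e^{2-H}\})\subset\omega$. Constants in this section may depend on $\varphi$ and $H$. Put
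\[
\T=\R/2\pi\mathbb Z,\quad S=\T\times(0,H),\quad w=\theta+iy,\quad \psi(w)=\varphi(e^{iw}),\quad\rho=|\psi'|^2 .
\]
Distances $|w-w'|$ are measured on $\T\times\R$. Consider the complex Hilbert spaces
\[
\cY=\{U: U/y\in L^2(S)\},\qquad \cX=\{U\in\cY: y^2\Delta U\in\cY\},
\]
with their natural norms, and the operators $P(z)=-y^2(\Delta+z\rho)$, $z\in\mathbb C$.

For each integer $j\ge6$, cut the layer $2^{5-j}H<y<2^{6-j}H$ into squares by the grid $2\pi2^{-j}\mathbb Z^2$. For such a square $Q$, let $k_Q=j$, let $a_Q=2\pi2^{-j}$ be its side, let $\theta_Q$ be the abscissa of its center, and let $r_Q^2=\int_Q\rho$ be the area of $\psi(Q)$. On $Q$ we have $32a_Q\le y\le Ca_Q$. Koebe's distortion theorem and \eqref{logk} give
\begin{equation}\label{koebe}
y^2\rho\le Cr_Q^2\ \text{ on }Q,\qquad \sum_Qr_Q^2\log k_Q<\infty .
\end{equation}
In particular $P(z):\cX\to\cY$ is bounded.

Given $\Lambda\ge2$, put
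\[
M_Q=\Lambda r_Q^2,\qquad \cA=\{Q:M_Q\ge k_Q^8\},\qquad m_Q=\lceil M_Q^{3/4}\rceil ,
\]
\[
F_Q(w)=\sin^2\Big(\frac{w-\theta_Q}2\Big)\Big/\sin^2\Big(\frac{a_Q}8\Big).
\]
The set $\cA$ is finite, and $m_Q\ge k_Q^6$ for $Q\in\cA$.

Three lemmas precede the proof of the theorem. The first solves $\Delta U=f$ with a polynomial weight. Such weights are familiar from two dimensional Carleman estimates, for instance in \cite{DF}. We put all their zeros on the boundary, so that the Dirichlet condition can be kept by reflection.

\begin{lemma}[main lemma]\label{lemain}
Let $Q$ be one of the squares and $w_0\in Q$. Let $J\subset\cA$ be such that $|F_{Q'}(w_0)|\ge1$ for all $Q'\in J$, and put $F=\prod_{Q'\in J}F_{Q'}^{m_{Q'}}$. Let $\mu=m_Q$ if $Q\in J$, and $\mu=0$ otherwise. There is a linear map $f\mapsto U$ on $L^2(Q)$, with $\Delta U=f\chi_Q$ in $S$, such that the operator
\[
yf/|F|\longmapsto U/(y|F|),\qquad L^2(Q)\to L^2(S),
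\]
has singular values
\begin{equation}\label{sv}
s_i\le\frac C{\sqrt i\,(\sqrt i+\mu)}+Ce^{-ci},\qquad i\ge1 .
\end{equation}
The constants depend only on $H$.
\end{lemma}

\begin{proof}
It suffices to treat real $f$. We work on $S'=\T\times(0,H+1)$, which contains the concentric square $5Q$, and $\|\cdot\|$ is the norm of $L^2(S')$. Write $a=a_Q$ and $w_0=\theta_0+iy_0$. There are four steps.
\medskip

{\it Step 1. The formula.} Let $h=f/F$ on $Q$. Extend it by $h(\bar\zeta)=-\overline{h(\zeta)}$ to the mirror image of $Q$, and by $0$ elsewhere. Put
\[
\cC h(w)=\frac1{8\pi}\int\cot\Big(\frac{w-\zeta}2\Big)h(\zeta)\,dA(\zeta).
\]
Then $\bar\partial\,\cC h=h/4$, and $\cC h$ is purely imaginary on $y=0$, where $F$ is real. The form $2\re(F\,\cC h\,dw)$ is closed in $y>0$, because $\bar\partial(F\,\cC h)=f\chi_Q/4$ is real. It vanishes along the circle $y=0$, so it has no period. Hence it equals $dU$ for a real function $U$ with
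\begin{equation}\label{grad}
U|_{y=0}=0,\qquad\Delta U=f\chi_Q,\qquad|\nabla U|=2|F|\,|\cC h| .
\end{equation}
At a zero of $F$ of order $\nu$, the function $U$ vanishes to order at least $\nu+1$. So $v=U/|F|$ is Lipschitz near $y=0$ and vanishes there.
\medskip

{\it Step 2. A Hardy inequality.} Put
\[
L=\frac{F'}F=\sum_{J}m_{Q'}\cot\frac{w-\theta_{Q'}}2,\qquad\tau=|L|,\qquad
\kappa=\sum_J\frac{m_{Q'}}{\cosh y-\cos(\theta-\theta_{Q'})}.
\]
For bounded $y$, $\kappa$ is comparable to $\sum_J m_{Q'}|w-\theta_{Q'}|^{-2}$. Since $|L'|\le\kappa$ and $-\im L=\kappa\sinh y$, we have
\begin{equation}\label{tau}
|\nabla\tau|\le\kappa\le\tau/y .
\end{equation}
Let $b$ be bounded and locally Lipschitz, with $y|\nabla b|$ bounded. Then
\[
\frac{|\nabla(bU)|^2}{|F|^2}=|\nabla(bv)|^2+\tau^2(bv)^2+\nabla\big((bv)^2\big)\cdot\nabla\log|F| .
\]
The function $\log|F|$ is harmonic in $S'$, so the integral of the last term reduces to boundary terms. The one at the bottom vanishes, because $v=O(y)$ and $\tau=O(1/y)$. The one at the top is nonnegative, because $\partial_y\log|F|=-\im L\ge0$. With Hardy's inequality in the variable $y$, we get
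\begin{equation}\label{hardy}
\Big\|\frac{\nabla(bU)}F\Big\|^2\ge\|\nabla(bv)\|^2+\|\tau bv\|^2\ge\frac14\Big\|\frac{bv}y\Big\|^2+\|\tau bv\|^2 .
\end{equation}
\medskip

{\it Step 3. The norm of the operator.} We claim that
\begin{equation}\label{norm}
\|v/y\|\le Ca\|h\| .
\end{equation}
Take $b=(1+y\tau)^{-1/8}$, so that $|\nabla b|\le b/(4y)$ by \eqref{tau}. Let $N=\|\nabla(bU)/F\|$. By \eqref{grad} and \eqref{hardy},
\[
N\le2\|b\,\cC h\|+\tfrac14\|bv/y\|\le2\|b\,\cC h\|+\tfrac12N .
\]
Since $b(1+y\tau)\ge1$, it follows that $\|v/y\|\le3N\le12\|b\,\cC h\|$.

Let $d=|w-\theta_0|$ and $s=\sup_Q|\im F|/|F|$, so that $|\im h|\le s|h|$. By Young's inequality, the $L^2$ norm of $\cC h$ on $\{d\le4y_0\}$ is at most $Ca\|h\|$. For $d\ge4y_0$, pairing $\zeta$ with $\bar\zeta$ gives
\[
|\cC h|\le Ca\|h\|\,(y_0d^{-2}+sd^{-1}).
\]
So \eqref{norm} follows once we show
\begin{equation}\label{far}
s^2\int_{S'\cap\{d\ge y_0\}}b^2d^{-2}\,dA\le C .
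\end{equation}
If $J$ is empty, then $s=0$. Otherwise put $t(R)=R\,\tau(\theta_0+iR)$. Integrating $|\nabla\log\tau|\le1/y$ vertically and then horizontally, we find $y\tau\ge c(y/R)^2t(R)$ when $R\le d\le2R$. There $b^2\le C(R/y)^{1/2}(1+t(R))^{-1/4}$. Thus the integral in \eqref{far} is at most
\begin{equation}\label{dy}
C\sum_R(1+t(R))^{-1/4},\qquad R=y_0,2y_0,4y_0,\dots,\quad R\le H+5 .
\end{equation}

Let $\ell=\min_{J}|w_0-\theta_{Q'}|$, attained at $Q^*$. The assumption $|F_{Q^*}(w_0)|\ge1$ gives $\ell\ge c2^{-k_{Q^*}}$. So \eqref{dy} has at most $Ck_{Q^*}$ terms with $R\ge\ell$. For each of them,
\[
t(R)\ge R^2\kappa(\theta_0+iR)\ge cm_{Q^*}\ge ck_{Q^*}^4 .
\]
Hence these terms have a bounded sum.

On the segment from $w_0$ to $\theta_0+i\ell$, the function $\kappa$ is comparable to $\kappa(w_0)$. For $y_0\le R\le\ell$, \eqref{tau} then gives
\[
\tau(w_0)\le\tau(\theta_0+iR)+CR\,\kappa(\theta_0+iR)\le C\tau(\theta_0+iR),
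\]
that is, $t(R)\ge c\,t(y_0)R/y_0$. Therefore \eqref{dy} is at most $C(1+\log^+(1/t(y_0)))$.

Since $s\le1$, it remains to check that $s\le Ct(y_0)$. If $\ell\le2y_0$, then $t(y_0)\ge y_0^2\kappa(w_0)\ge c$. If $\ell>2y_0$, then $\kappa$ is comparable to $\kappa(w_0)$ on the segment from $\theta_0$ to $w_0$ as well. By \eqref{tau}, $\tau\le C\tau(w_0)$ on that segment and on $Q$. As $F(\theta_0)>0$ and $|\nabla\arg F|=\tau$, we obtain $s\le Cy_0\tau(w_0)$. This proves \eqref{far} and \eqref{norm}.
\medskip

{\it Step 4. The higher singular values.} Let $n\ge1$ and let $\zeta_Q$ be the center of $Q$. Impose the following real linear conditions on $f$, at most $5n^2$ in number:
\begin{itemize}
\item[(i)] $h$ has mean $0$ on each of the $n^2$ equal subsquares of $Q$;
\item[(ii)] $\int_Q(\zeta-\zeta_Q)^jh\,dA=0$ for $0\le j<n^2$;
\item[(iii)] $v$ has mean $0$ on each of the $n^2$ equal subsquares of $5Q$.
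\end{itemize}
By (i), $\cC h$ decays exponentially at both ends of $\T\times\R$. By Plancherel's theorem, its $L^2$ norm there is half the $\dot H^{-1}$ norm of $h$. The Poincar\'e inequality on the subsquares bounds this by $C(a/n)\|h\|$. So \eqref{hardy} with $b=1$ yields
\[
\|\nabla v\|+\|\tau v\|\le C(a/n)\|h\| .
\]
On $5Q$ we have $\tau\ge y\kappa\ge c\mu/a$. Using also (iii) and the Poincar\'e inequality, we get
\[
\|v\|_{L^2(5Q)}\le\frac{Ca^2}{n(n+\mu)}\|h\| .
\]
For $w\in S'\setminus3Q$, expand the kernel of $\cC$ in $\zeta$ about $\zeta_Q$ and about $\bar\zeta_Q$. Here $|\zeta-\zeta_Q|\le\frac{\sqrt2}3|w-\zeta_Q|$ on $Q$, and $\frac{\sqrt2}3<\frac12$. So (ii) gives
\[
|\cC h(w)|\le C2^{-n^2}a^2\|h\|\,|w-\zeta_Q|^{-2}.
\]
Apply \eqref{hardy} with $b=0$ on $3Q$, $b=1$ off $5Q$ and $|\nabla b|\le C/a$. The result is
\[
\Big\|\frac vy\Big\|\le C\|\cC h\|_{L^2(S'\setminus3Q)}+\frac Ca\|v\|_{L^2(5Q)}
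\le C\Big(2^{-n^2}+\frac1{n(n+\mu)}\Big)a\|h\| .
\]
Since $a\|h\|\le\|yf/F\|_{L^2(Q)}$, this bounds $s_{5n^2+1}$ by the min-max principle. Together with \eqref{norm}, it proves \eqref{sv}.
\end{proof}

The second lemma inverts $P(z)$ on a large disc, up to a polynomial of small degree.

\begin{lemma}\label{ledisc}
Let $R_l=2^l$. There are numbers $W_l\ge1$ with $\sum_{l\ge1}W_l/R_l<\infty$ such that the following holds for each $l\ge1$. There is a polynomial $d_l(z)=\prod_i\big((z-z_i)/R_l\big)$ of degree at most $W_l$, with $|z_i|\le2R_l$, and there are operators $\Gamma_l(z):\cY\to\cX$, holomorphic on the closed disc $|z|\le R_l$, such that
\[
P(z)\Gamma_l(z)=d_l(z)I,\qquad\|\Gamma_l(z)\|\le e^{W_l}.
\]
\end{lemma}

\begin{proof}
Take $\Lambda=R_l$ and put
\[
W=W(\Lambda)=\sum_{Q\notin\cA}\min(M_Q,M_Q^2)+\sum_{Q\in\cA}M_Q^{7/8}.
\]
For a fixed $Q$, at most $C\log k_Q$ values of $l$ satisfy $1\le M_Q<k_Q^8$. Summing geometric series over the other values and using \eqref{koebe}, we get
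\begin{equation}\label{sumW}
\sum_lW(R_l)/R_l\le C\sum_Qr_Q^2\log k_Q<\infty .
\end{equation}
\smallskip

{\it Step 1. A weight.} Let $E=\prod_{Q\in\cA}\max(1,|F_Q|)^{m_Q}$. On $S$,
\[
0\le\log E\le C\sum_{\cA}m_Qk_Q\le CW .
\]
Let $\cH$ be the space $\cY$ with the norm $\|U/(yE)\|_{L^2(S)}$. Split each square $Q$ into the pieces $Z$ on which $J=\{Q'\in\cA:|F_{Q'}|\ge1\}$ is constant.

The number of pieces of $Q$ is bounded. Indeed, the curve $|F_{Q'}|=1$ has the equation
\[
\sin^2\frac{\theta-\theta_{Q'}}2+\sinh^2\frac y2=\sin^2\frac{a_{Q'}}8 .
\]
If it meets $Q$, then $a_{Q'}\ge a_Q$, and one of the points $\theta_{Q'}\pm a_{Q'}/4$ lies within $Ca_Q$ of $\theta_Q$. That point is a multiple of $a_Q/4$, so it has boundedly many possible positions. It is an odd multiple of $a_{Q'}/4$, so each position determines $a_{Q'}$ and belongs to boundedly many squares $Q'$. Thus boundedly many curves meet $Q$.
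\medskip

{\it Step 2. A modified Green operator.} For a piece $Z$, apply Lemma \ref{lemain} with its set $J$ and any $w_0\in Z$. Then $|F|=E$ on $Z$ and $|F|\le E$ on $S$. For $U\in\cH$, let $K_ZU$ be the solution with $f=-\rho U\chi_Z$. By \eqref{koebe}, the singular values of $\Lambda K_Z$ on $\cH$ are at most $CM_Qs_i$. Since $s_i\le C/i$, we always have
\[
\log\det(I+\Lambda^2K_ZK_Z^*)\le\sum_i\log(1+CM_Q^2/i^2)\le C\min(M_Q,M_Q^2).
\]
If $Q\in\cA$, then $Q\in J$, because $|F_Q|\ge1$ on $Q$. We then use \eqref{sv} with $\mu=m_Q$ for $i>M_Q^{1/2}$, and bound the same quantity by
\[
CM_Q^{1/2}\log M_Q+CM_Q^2m_Q^{-2}\log m_Q+C\le CM_Q^{7/8}.
\]
The operators $K_Z$ act on mutually orthogonal subspaces. So $K=\sum K_Z$ converges in the Hilbert--Schmidt norm, $KK^*=\sum K_ZK_Z^*$, and $-\Delta KU=\rho U$. For nonnegative trace class operators, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Therefore
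\begin{equation}\label{det}
\sum_i\log(1+\Lambda^2s_i(K)^2)\le CW .
\end{equation}
\smallskip

{\it Step 3. The resolvent of $K$.} Write $K=K_0+K_1$, where $K_1$ is the part of the singular value decomposition with $s_i(K)>1/(8\Lambda)$. For $|z|\le4\Lambda$, put
\[
B(z)=zK_1(I-zK_0)^{-1},\qquad\beta(z)=\det(I-B(z)).
\]
Then $I-zK=(I-B)(I-zK_0)$. For an operator $B$ of finite rank, both $|\det(I-B)|$ and $\|\det(I-B)(I-B)^{-1}\|$ are at most $\prod(1+s_i(B))$; see \cite[Chapter V]{GK}. Here $s_i(B)\le8\Lambda s_i(K_1)$, so \eqref{det} gives
\[
|\beta(z)|\le e^{CW},\qquad\|\beta(z)(I-zK)^{-1}\|_{\cH\to\cH}\le2e^{CW}.
\]
As $\beta(0)=1$, Jensen's formula shows that $\beta$ has at most $CW$ zeros $z_i$ in $|z|\le2\Lambda$. They define $d_l$. We have $|d_l|\ge1$ on $|z|=4\Lambda$ and $|d_l(0)|\le e^{CW}$. So $|\beta/d_l|$ is at most $e^{CW}$ in $|z|\le4\Lambda$, is at least $e^{-CW}$ at $0$, and has no zeros in $|z|\le2\Lambda$. By Harnack's inequality, $|\beta/d_l|\ge e^{-CW}$ in $|z|\le\Lambda$.

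For $f\in\cY$, let $Gf\in H_0^1(S)$ solve $-y^2\Delta Gf=f$. By Hardy's inequality, $G$ is well defined and bounded on $\cY$. Then $\Gamma_l=d_l(z)(I-zK)^{-1}G$ satisfies $P\Gamma_l=d_lI$. Its norm from $\cY$ to $\cX$ is at most $C\Lambda e^{CW}$. In view of \eqref{sumW}, we can take $W_l=C(W(R_l)+l)$.
\end{proof}

The third lemma passes from discs to the whole plane by a Mittag-Leffler procedure. At each stage only the zeros of $d_l$ of size comparable to $R_l$ are kept. The smaller ones are removed by division.

\begin{lemma}\label{leglue}
Let $f\in\cY$. Suppose that $X_{l_0}(z)\in\cX$ is holomorphic on the closed disc $|z|\le R_{l_0}$ and that $PX_{l_0}=f$. Then there are entire functions $X(z)\in\cX$ and $q(z)\in\mathbb C$ such that $PX=qf$, $q$ has no zeros in $|z|\le R_{l_0}/2$, and
\begin{equation}\label{cart}
\int_1^\infty\log^+\Big(\max_{|z|\le t}\|X(z)\|\Big)\frac{dt}{t^2}<\infty .
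\end{equation}
\end{lemma}

\begin{proof}
Choose $N_{l_0}\ge1$ with $\|X_{l_0}\|\le2^{N_{l_0}}$. Define $N_{l+1}=\frac32(N_l+C_1W_{l+1})$, where $C_1\ge6$ is a large constant. Since $\frac32<2$, we have $\sum N_l/R_l<\infty$. We construct polynomials $q_l$ of degree at most $2W_{l+1}$, and holomorphic functions $X_l$, such that
\[
PX_l=\Theta_lf,\qquad\Theta_l=q_{l_0}\cdots q_{l-1},\qquad\|X_l\|\le2^{N_l}\quad\text{on }|z|\le R_l .
\]

Suppose that $X_l$ is known. Write $R=R_l$, $W=W_{l+1}$ and $n=\lceil N_{l+1}/3\rceil$. Note that $n\ge\deg\Theta_l$. In terms of the zeros $z_i$ of $d_{l+1}$, put
\[
p=\prod_{|z_i|\le R/2}\frac{z-z_i}R,\quad
q_l=\prod_{|z_i|>R/2}\Big(1-\frac{z^2}{z_i^2}\Big),\quad
\gamma=\frac{pq_l}{d_{l+1}},\quad\Pi=\Big(\frac zR\Big)^np .
\]
The polynomials $p,q_l,\gamma$ are bounded by $48^W$ on $|z|\le2R$, and $|\Pi|\ge2^{-W}$ on $|z|=R$. Divide: $X_l=\Pi X'+X''$, where $X'$ is holomorphic and $X''$ is a polynomial of degree less than $\deg\Pi$. The integral
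\[
\frac1{2\pi i}\int_{|\zeta|=R}\frac{X_l(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-z)}
\]
equals $X'(z)$ for $|z|<R$, and $-X''(z)/\Pi(z)$ for $|z|>R$. Hence $\|X'(0)\|\le2^{N_l+W}$, and $\|X''\|\le2^{n+N_l+CW}$ on $|z|\le2R$.

The polynomial $PX''-\Theta_lf=-\Pi\,PX'$ has degree at most $\deg\Pi$ and is divisible by $\Pi$. So $PX'$ is a constant, namely $f'=P(0)X'(0)$. Define
\[
X_{l+1}=q_lX''+(z/R)^n\gamma\,\Gamma_{l+1}f' .
\]
Then $PX_{l+1}=q_l(\Theta_lf-\Pi f')+q_l\Pi f'=\Theta_{l+1}f$. On $|z|\le2R$ we have $\|X_{l+1}\|\le2^{n+N_l+CW}\le2^{N_{l+1}}$ if $C_1$ is large. This completes the induction.

The difference $X_{l+1}-q_lX_l$ vanishes to order $n$ at $0$ and is bounded by $2^{1+N_{l+1}}$ on $|z|\le R_l$. By the Schwarz lemma,
\begin{equation}\label{diff}
\|X_{l+1}-q_lX_l\|\le2^{1-N_{l+1}}\qquad\text{for }|z|\le R_l/64 .
\end{equation}
Now let $z_i$ run over the points used in all the $q_l$. Then $\sum1/|z_i|\le\sum2W_{l+1}/R_l<\infty$. So $q=\prod q_l$ is entire. Every partial product is bounded by $q^*(|z|)$, where
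\[
q^*(t)=\prod\Big(1+\frac{t^2}{|z_i|^2}\Big),\qquad\int_0^\infty\log q^*(t)\,\frac{dt}{t^2}=\pi\sum\frac1{|z_i|}<\infty .
\]
By \eqref{diff}, $X_l\prod_{j\ge l}q_j$ converges locally uniformly to an entire function $X$. It satisfies $PX=qf$, and $\|X(z)\|\le q^*(|z|)(2^{N_l}+C)$ for $|z|\le R_l/64$, $l\ge l_0$. This gives \eqref{cart}.
\end{proof}

\noindent{\it Proof of Theorem \ref{thpos}.}
By linearity we may take $u_0=\eta_j$. Put $f=y^2\rho\,(\eta_j\circ\psi)\in\cY$ and choose $l_0$ with $R_{l_0}\ge2\lambda_j$.

Let $\omega_0=\varphi(\{|\zeta|<e^{-H}\})$. Eigenfunctions are real analytic, so restriction to $\omega_0$ is injective on each eigenspace. By Lagrange interpolation, there is a polynomial $Y_0(z)$ with values in $L^2(\omega_0)$ such that, for each eigenvalue $\lambda\le R_{l_0}$, the function $\eta_j-Y_0(\lambda)$ is orthogonal to the eigenspace of $\lambda$. Then $(-\Delta-z)^{-1}(\eta_j-Y_0(z))$ is holomorphic on $|z|\le R_{l_0}$, with values in $H_0^1(D)$. Let $X_{l_0}$ be its composition with $\psi$. It takes values in $\cY$, by Hardy's inequality and the conformal invariance of the Dirichlet integral. Since $\psi(S)$ does not meet $\omega_0$, we have $PX_{l_0}=f$, and so $X_{l_0}$ is holomorphic with values in $\cX$. Lemma \ref{leglue} provides $X$ and $q$, with $q(\lambda_j)\ne0$.

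Let $\chi(y)$ be smooth, equal to $1$ for $y\le H-2$ and to $0$ for $y\ge H-1$. Interior estimates on the squares $Q$ give $\|\nabla X\|_{L^2(y<H-1)}\le C\|X\|_{\cX}$. Since $X/y\in L^2$, the function $\chi X$ is a limit of compactly supported functions in the Dirichlet norm. So $\tilde X=(\chi X)\circ\psi^{-1}$, extended by $0$, belongs to $H^1_0(D)$. It satisfies
\[
(-\Delta-z)\tilde X(z)=q(z)\eta_j-Y(z),
\]
where $Y$ is entire with values in $L^2(\omega)$, and
\[
\|Y\|\le C(|q|+\|X\|_{\cX})\le C(1+|z|)\|X\|_{\cX}.
\]
Testing with $\eta_i$ at $z=\lambda_i$, we find
\begin{equation}\label{bi}
\int_\omega Y(\lambda_i)\,\eta_i\,dx=q(\lambda_j)\delta_{ij},\qquad i\ge1 .
\end{equation}

It remains to apply a classical multiplier \cite{In}. The function
\[
\sigma(t)=\log(2+t)+\log^+\max_{|z|\le t}\|Y(z)\|
\]
is increasing and $\int_1^\infty\sigma(t)t^{-2}dt<\infty$. In particular $\sigma(t)=o(t)$. For each $l\ge l_1$, take $\lceil\sigma(2^{l+1})\rceil$ copies of the uniform probability measure on $[0,2e\,2^{-l}]$, and let $\nu$ be the convolution of all of them. For large $l_1$ it is supported in $[0,T]$. Its Laplace transform $\hat\nu(z)=\int e^{-tz}d\nu(t)$ is positive on $\R$, and $|\hat\nu(i\xi)|\le e^{-\sigma(|\xi|)}$ for real $\xi$ with $|\xi|\ge2^{l_1}$.

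Thus $\hat\nu Y$ is square integrable on the imaginary axis, and it is bounded by $\exp(T\max(-\re z,0)+\sigma(|z|))$. By the Paley--Wiener theorem, $\hat\nu Y=\int_0^Te^{-tz}\gamma(t)\,dt$ with $\gamma\in L^2((0,T),L^2(\omega))$. By \eqref{bi},
\[
g(\cdot,t)=\re\frac{e^{-\lambda_jT}\,\gamma(T-t)}{\hat\nu(\lambda_j)\,q(\lambda_j)}
\]
solves \eqref{mom}. The convergence of $g_m$ was explained in the introduction. \qed

\section{A domain in which no eigenfunction can be controlled}

In this section points are written $x=(x_1,x_2)$, and $O_j$ is the open square $|x_1|,|x_2|<\frac23\,2^{-j}$, $j\ge1$.

\begin{theorem}\label{thneg}
Let $\gamma_n\ge0$ and $\gamma_n=o(\log\log n)$. There is a planar domain $D$, bounded by a rectifiable Jordan curve which passes through $0$ and is locally polygonal away from $0$, such that a conformal map $\sum a_n\zeta^n$ of the disc onto $D$ satisfies $\sum n|a_n|^2\gamma_n<\infty$, and the following hold.

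(a). If $u\in L^2(\R,H_0^1(D))$ has compact support in time and solves the heat equation in $(D\cap O_j)\times\R$ for some $j$, then $u=0$ there.

(b). Let $0\notin\overline\omega$ and $T>0$. No nonzero $u_0\in V$ is null controllable, and $\|g_m\|\to\infty$ for each of them. If $u_0\in L^2(D)$ vanishes near $0$ and is null controllable, then it vanishes on the whole component of $D\setminus\overline\omega$ adjacent to $0$.

(c). In $D\times(0,1)^N$, $N\ge1$, no nonzero finite sum of eigenfunctions is null controllable, in any time, if $\overline\omega$ does not meet $\{0\}\times[0,1]^N$.
\end{theorem}

\begin{remark}
Part (a) fails at a flat piece of boundary. There one has Tychonov's solutions $\sum f^{(n)}(t)x_2^{2n+1}/(2n+1)!$, where $f$ is a compactly supported Gevrey function of order less than $2$.
\end{remark}

\begin{remark}
The domain has rooms and passages, a standard device in spectral theory; see \cite{HSS}. A room with a narrow door receives essentially one scalar signal, the normal derivative of $u$ outside the door. The reciprocals of the eigenvalues of a planar room have a divergent sum. This is the well known M\"untz obstruction to scalar controls (compare \cite{FR}), and we use it to show that a room which starts and ends at rest has received almost no signal.
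\end{remark}

Let $\Sigma=(-1,1)\times(0,1)$. For $l\ge1$, let $B_l$ be the disc of radius $2^{-l-2}$ centered at $(2^{-l},0)$. These discs are disjoint. The square $O_j$ contains $B_l$ for $l>j$ and misses the others. We identify a number $p\in(0,3/4)$ with the point $(p,0)$. For $0<4\delta<r<1/8$, the \emph{cell} at $p$ is the union of a \emph{neck} and a \emph{room}:
\[
(p-\delta,p+\delta)\times[-\delta,0]\quad\text{and}\quad
(p-\tfrac r2,p+\tfrac r2)\times(-\delta-2^{-1/4}r,-\delta).
\]

Suppose that a simply connected domain contains $\Sigma$ and this cell, and measure $k$ from $(0,1/2)$. The hyperbolic density is at most $2/d(x,\partial D)$. Going down the line $x_1=p$, we reach the centers of the neck and of the room within distance $C\log(1/\delta)$. In a rectangle of fixed shape, the mean hyperbolic distance to the center is bounded. So $\int_\Sigma k\le C$, and the mean of $k$ over the cell is at most $C\log(1/\delta)$. By Jensen's inequality,
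\begin{equation}\label{cell}
\int_{\rm cell}\log(2+k)\,dx\le Cr^2\log\log(1/\delta).
\end{equation}

\begin{lemma}\label{leroom}
Let $B$ be one of the discs $B_l$, let $K$ be a closed disc in $\Sigma\cap\frac12B$, and let $\epsilon>0$. There are a finite set $\mathcal P\subset\frac14B\cap\{x_2=0\}$ and a number $A>0$ such that the following holds for all small $r$. Put
\begin{equation}\label{par}
n=\lceil e^{A/r^2}\rceil,\qquad\delta=re^{-n^3},
\end{equation}
and let $\Omega$ be the union of $\Sigma\cap B$ and the cells at the points of $\mathcal P$. Suppose that $U(z)$ is an entire function with values in $H^1(\Omega)$, which vanishes on $\partial\Omega\cap B$ and satisfies
\[
\Delta U+zU=0\ \text{ in }\Omega,\qquad\|U(z)\|_{L^2(\Omega)}\le1\ \text{ for }\re z\ge-1 .
\]
Then $|U(0)|\le\epsilon$ on $K$.
\end{lemma}

\begin{proof}
The constants below depend on $B$, but not on $\mathcal P$, $A$ or $r$. We take $r$ so small that the cells have disjoint closures and lie in $\frac13B$. We extend $U$ by $0$ to $B$, where it is then continuous.
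\medskip

{\it Step 1. A pointwise bound.} Let $\re z=-1$. Then $\Delta|U|\ge-\re z\,|U|\ge0$ where $U\ne0$, so $|U|$ is subharmonic in $B$. Hence $|U|\le C_0$ on $\frac12B$. Let $M$ be the maximum of $|U|$ over the upper sides of the necks. The maximum principle, in the cells and in $\Sigma\cap\frac12B$, gives $|U|\le M+Cx_2^+$ on $\frac13B$.

Consider the disc of radius $3\delta$ about a point where $M$ is attained. It contains a square of side $\delta$ outside $\Omega$. So the mean value inequality gives $M\le(1-\frac1{9\pi})(M+C\delta)$. We conclude that
\begin{equation}\label{pt}
|U|\le C_0\ \text{ on }\tfrac12B,\qquad|U|\le C(\delta+x_2^+)\ \text{ on }\tfrac13B .
\end{equation}
Apply the Phragm\'en--Lindel\"of principle to the bounded functions $\int U(z)\phi\,dx$, $\phi\in L^2$. It extends \eqref{pt} to all $z$ with $\re z\ge-1$.
\medskip

{\it Step 2. The signal entering a room.} For $p\in\mathcal P$, put
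\[
I_p(z)=\delta^{-2}\int_{p-\delta}^{p+\delta}U(z)(x_1,-\delta)\,dx_1 .
\]
This function is entire, and $|I_p|\le C$ for $\re z\ge-1$. Consider the eigenvalues
\[
\mu=\pi^2r^{-2}(i^2+\sqrt2\,j^2),\qquad1\le i,j\le n,\quad i\text{ odd},
\]
of the room. On its upper side, the corresponding eigenfunction has normal derivative proportional to $\cos(i\pi(x_1-p)/r)$. By Green's formula, $U(\mu)$ is orthogonal to this cosine there. So \eqref{pt} gives
\[
|I_p(\mu)|\le C(n\delta/r)^2=Cn^2e^{-2n^3}.
\]

Let $b(z)=\prod_\mu\frac{\mu-z}{\mu+2+z}$, which has modulus $1$ on the line $\re z=-1$. Integrating $2I_p(z)/(z(z+2)b(z))$ along this line, we get
\[
\Big|\frac{I_p(0)}{b(0)}+\sum_\mu\frac{2I_p(\mu)}{\mu(\mu+2)b'(\mu)}\Big|\le C .
\]
For integers $\alpha,\beta$, not both zero, we have $|\alpha^2-2\beta^2|\ge1$. Hence the numbers $\mu$ are distinct, and $|\mu-\mu'|/(\mu+\mu'+2)\ge1/(18n^4)$. So the sum above has modulus at most $Cn^4e^{-2n^3}(18n^4)^{n^2}$, which tends to $0$ as $r\to0$. Also $\sum1/\mu\ge cr^2\log n\ge cA$, so $0<b(0)\le e^{-cA}$. Thus, uniformly in $U$,
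\begin{equation}\label{sig}
|I_p(0)|\le Ce^{-cA}+o(1)\qquad\text{as }r\to0 .
\end{equation}
\smallskip

{\it Step 3. Passing to the limit.} Let $\mathcal F$ be the set of harmonic functions on $\Sigma\cap\frac12B$ which are bounded by $C_0$ and vanish on the flat side. By reflection, normal families and uniqueness for the Cauchy problem, there are a finite set $\mathcal P$ and $\epsilon'>0$ such that
\begin{equation}\label{net}
h\in\mathcal F,\quad\max_{\mathcal P}|\partial_2h|\le\epsilon'\quad\Longrightarrow\quad\max_K|h|<\epsilon .
\end{equation}
Fix this $\mathcal P$ and some $A$. Suppose that the conclusion fails along a sequence $r\to0$.

From $U(0)$, subtract the Poisson integral in the upper half plane of its values on the upper sides of the necks. This integral is $O(\delta)$ by \eqref{pt}. The difference vanishes on the flat side. Along a subsequence it converges to some $h\in\mathcal F$, smoothly up to the interior of that side, and $\max_K|h|\ge\epsilon$.

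Fix $p\in\mathcal P$ and let $\alpha=\partial_2h(p)$. By \eqref{pt}, a subsequence of the functions $\delta^{-1}U(0)(p+\delta\xi)$ converges locally uniformly to a function $v$ which is harmonic in
\[
\Omega_0=\{\xi_2>0\}\cup\{|\xi_1|<1\}\cup\{\xi_2<-1\}
\]
and vanishes on $\partial\Omega_0$. The decomposition just made shows that $v-\alpha\xi_2^+$ is bounded.

The maximum principle holds in $\Omega_0$ for harmonic functions bounded above, because the point at infinity is polar. So there is at most one harmonic function $v_0$ which vanishes on $\partial\Omega_0$ and has $v_0-\xi_2^+$ bounded, and such a function is positive. If $\alpha\ne0$, then $v=\alpha v_0$ and
\[
I_p(0)\to\alpha\int_{-1}^1v_0(\xi_1,-1)\,d\xi_1 .
\]
The last integral is a positive absolute constant. By \eqref{sig}, $|\partial_2h(p)|\le Ce^{-cA}$ for all $p\in\mathcal P$. For large $A$ this contradicts \eqref{net}.
\end{proof}

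\noindent{\it Proof of Theorem \ref{thneg}.}
Fix closed discs $K_l\subset\Sigma\cap\frac12B_l$. By normal families, there are $\epsilon_l>0$ with the following property. If $j<l$, and $h$ is harmonic in $\Sigma\cap O_j$ with $L^2$ norm at most $1$, then
\begin{equation}\label{prop}
\max_{K_l}|h|\le\epsilon_l\quad\Longrightarrow\quad\max_{K_{j+1}}|h|\le1/l .
\end{equation}
Let $\mathcal P_l$ and $A_l$ be given by Lemma \ref{leroom} for $B_l,K_l,\epsilon_l$.

Put $\Phi(s)=\max_{n\le e^s}\gamma_n$. For each $\epsilon>0$ we have $\Phi(s)\le C_\epsilon+\epsilon\log(2+s)$. With the parameters \eqref{par}, $r^2\log\log(1/\delta)\to3A$ as $r\to0$. By \eqref{cell}, the integral of $\Phi(k)$ over a cell therefore tends to $0$ with $r$, for fixed $A$ and uniformly in the rest of the domain.

Choose $r_l$ so small that the lemma applies, that the cells at $\mathcal P_l$ have total perimeter at most $2^{-l}$, and that they contribute at most $2^{-l}$ to $\int\Phi(k)$. Let $D$ be the union of $\Sigma$ and all these cells. Its boundary is as stated, and \eqref{coef} gives $\sum n|a_n|^2\gamma_n<\infty$. The sets $D_j=D\cap O_j$ are connected.
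\medskip

(a). After a translation, $u$ is supported in $t\le0$. Let $U(z)$ be the restriction of $\int e^{zt}u(\cdot,t)\,dt$ to $D_j$. It is entire with values in $H^1(D_j)$, is bounded for $\re z\ge-1$, and satisfies $\Delta U+zU=0$. Suppose that it is not identically zero. After dividing by a power of $z$ and a constant, we have $U(0)\ne0$, and $\|U(z)\|_{L^2(D_j)}\le1$ for $\re z\ge-1$.

By Lemma \ref{leroom}, $|U(0)|\le\epsilon_l$ on $K_l$ for all $l>j$. By \eqref{prop}, the harmonic function $U(0)$ vanishes on $K_{j+1}$, hence on $D_j$. This is a contradiction.
\medskip

(b). Let $u_0=u'+u''$, where $u'\in V_m$ and $u''$ vanishes near $0$. Suppose that $u$ solves \eqref{cp}. Extend $u$ by $0$ for $t>T$, and by the finite sum $e^{t\Delta}u'$ for $t<0$. For large $j$, the extension solves the heat equation in $D_j\times\R$.

Let $\mathcal Tu(t)=u(t+1)$. The operator $\prod_{i\le m}(\mathcal T-e^{-\lambda_i})$ annihilates $e^{t\Delta}u'$, so it maps $u$ to a function with compact support in time. By (a), that function vanishes on $D_j$. Thus, on $D_j$, $u(t)$ is a linear combination of $u(t+1),\dots,u(t+m)$. Descending from $t>T$, we find $u=0$ on $D_j\times\R$.

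In particular $u'=0$ on $D_j$, and so $u'=0$ by analyticity. Moreover, $u$ is analytic in $x$ on $(D\setminus\overline\omega)\times(0,T)$. So it vanishes on the component containing $D_j$, and so does $u_0$. The statement about $g_m$ follows from the introduction.
\medskip

(c). Integrate a solution of \eqref{cp} against a Dirichlet eigenfunction of $(0,1)^N$ with eigenvalue $\lambda$, and multiply by $e^{\lambda t}$. The result solves \eqref{cp} in $D$, with a control supported away from $0$ and an initial value in $V$. By (b), all these initial values vanish. Hence $u_0=0$. \qed

\section{Controllable eigenfunctions without observability}

We close by showing that $V$ cannot be replaced by $L^2(D)$ in Theorem \ref{thpos}.

\begin{proposition}
Let $D$ be the union of $\Sigma$ and one cell at the center of each $B_l$, with $r_l=2^{-l-4}$ and $\delta_l=\exp(-r_l^{-3})$. Let $\omega\subset D$ be nonempty and open with $0\notin\overline\omega$, and let $T>0$. Then every $u_0\in V$ is null controllable, but some $u_0\in L^2(D)$ is not.
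\end{proposition}

\begin{proof}
By \eqref{cell}, $\int_D\log(2+k)\le C+C\sum r_l^2\log(1/r_l)<\infty$. So Theorem \ref{thpos} applies.

If all of $L^2(D)$ were null controllable, duality (see \cite{Zu}) would give
\begin{equation}\label{obs}
\|e^{T\Delta}f\|_{L^2(D)}\le C\|e^{t\Delta}f\|_{L^2(\omega\times(0,T))},\qquad f\in L^2(D).
\end{equation}
Let $f$ be the positive normalized first eigenfunction of the $l$-th room, extended by $0$. By Jensen's inequality for the spectral measure of $f$,
\[
\|e^{T\Delta}f\|\ge\langle e^{T\Delta}f,f\rangle\ge e^{-T\|\nabla f\|^2}\ge e^{-CT/r_l^2}.
\]
On the other hand, $0\le e^{t\Delta}f\le C/r_l$. Remove the $l$-th cell from $D$. In the remaining simply connected domain, the maximum principle bounds $e^{t\Delta}f$ by $C/r_l$ times the harmonic measure of the upper side of the neck. For large $l$, Beurling's projection theorem bounds this harmonic measure by $C\delta_l^{1/2}$ on $\omega$. So \eqref{obs} fails as $l\to\infty$.
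\end{proof}

\end{document}
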